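\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\RGT}{\mathcal{R}^{\mathrm{GT}}}
\newcommand{\RS}{\mathcal{R}^{*}}

\begin{document}

\title{Minimax Accuracy of Good-Turing Estimator\\ for Set-Valued Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Good-Turing rule estimates the chance that the next observation is new. Often an observation is a whole set of dependent symbols, such as the words of a document, the species at a site or the branches run by a software test. It is then new if it contains at least one unseen symbol.

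We determine how accurately this chance can be estimated, with no assumption on the dependence. For every sample size $n$ and alphabet size $m$ the minimax mean-squared error has order $\min\{1,\log(1+m/n)/n\}$, and the leave-one-out form of Good-Turing attains it. If instead at most $r$ observations can ever be new, then as $r,n-r\to\infty$ Good-Turing is minimax including the constant, with error $r^{3/2}/(n^2\sqrt{2\pi(1-r/n)})$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Consider a random subset $X$ of a countable alphabet $S$, with arbitrary law $P$, and independent copies $X',X_1,X_2,\ldots$ of it. Write $p_s=\Pr(s\in X)$, and let $U_k=X_1\cup\dots\cup X_k$ be the set of symbols seen in $k$ observations. The missing mass is
\begin{align}
M_k=\Pr(X\not\subseteq U_k\mid X_1,\ldots,X_k).
\end{align}
When $\#X=1$ this is the classical missing mass~\cite{good,robbins}. In software testing it is the probability that the next input increases code coverage, which is used to bound the residual risk~\cite{blw,leebohme}. The definition also covers linear algebra. Identify a vector $u$ over a finite field with the set of linear forms that do not vanish at $u$. Then $M_k$ is the mass outside the span of the sample.

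Given $n\geqslant2$ observations, the Good-Turing estimator counts those which contain a symbol found in no other:
\begin{align}
\Mh=\frac1n\sum_{i=1}^n I_i,\qquad I_i=\I\Big(X_i\not\subseteq\bigcup_{j\leqslant n,\,j\ne i}X_j\Big).
\end{align}
Let $MSE=\E[(\Mh-M_n)^2]$. For a class $\mathcal P$ of laws we compare its worst case with the minimax risk:
\begin{align}
\begin{aligned}
\RGT(\mathcal P)&=\sup_{P\in\mathcal P}MSE,\\
\RS(\mathcal P)&=\inf_{\widetilde M}\sup_{P\in\mathcal P}\E[(\widetilde M-M_n)^2].
\end{aligned}
\end{align}
The infimum is over all functions of $X_1,\ldots,X_n$, which may depend on $S$ and $\mathcal P$.

\subsection{Related Work}

For single symbols the problem is well understood. After the bounds in~\cite{robbins,rts,abks}, Skorski~\cite{skorski} found the worst MSE on $m$ symbols up to $O(n^{-2})$. It is attained by Uniform-Dirac mixtures, and it stops growing at $0.608\ldots/n$ once $m/n$ passes a constant. Yi and You~\cite{yiyou} proved that $0.608\ldots$ is also the minimax constant over unrestricted alphabets.

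For sets, the available minimax results concern the \emph{number} of new symbols. Ayed et al.~\cite{ayed} assume independent symbols and obtain a risk linear in the mean set size. Eriksson~\cite{eriksson} allows dependence in sets of bounded size, and obtains a risk quadratic in that size. Estimators like $\Mh$ for the \emph{probability} of a discovery go back to Ma and Chao~\cite{machao}, and Lee and B\"ohme~\cite{leebohme} apply them to testing. To our knowledge the minimax risk for this target was not known.

Leave-one-out estimators are usually analysed through stability~\cite{dw,maurer,cdh,feldman}. The closest result is Theorem 1.1 of Chatterjee, Diaconis and Holmes~\cite{cdh}. With
\begin{align}
\delta_k\triangleq\E[M_k-M_{k+1}]=\Pr(\emptyset\ne X\setminus U_k\subseteq X'),
\end{align}
it implies $MSE\leqslant 2\delta_{n-1}+4\delta_{n-2}+\frac1{2n}$. Their argument for convex hulls gives $O(r/n)$ for spans in dimension $r$. This inequality leaves open how large $\delta_k$ can be and whether other estimators do better, and it loses the leading constant.

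Some of our tools have relatives elsewhere. Variance identities for hulls of Poisson processes appear in~\cite{lm}. \Cref{lem:cover} is an analogue of the sensitivity bound for monotone CNF formulas in~\cite{st}. The proof of \Cref{thm:tail} bounds the derivative of a moment generating function, as in~\cite{chatterjee}.

\subsection{Our Contribution}

\begin{itemize}
\item We find the order of the minimax risk for every sample size, alphabet size and mean set size, under arbitrary dependence. The plateau of~\cite{skorski} is replaced by logarithmic growth, and Good-Turing is optimal throughout.
\item In the logarithmic regime we obtain the minimax constant $\frac1{2\e}$ for independent symbols, and show that dependence can at most double it.
\item Under a bound on the number of possible discoveries we obtain the exact asymptotic minimax risk. Good-Turing attains it, and Uniform-Dirac mixtures are least favourable.
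\item We give a finite-sample upper confidence bound for the missing mass of dependent symbols.
\end{itemize}

\section{Results}

Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\sim$ means that the ratio tends to one.

\subsection{Exact Mean-Squared Error}

Define
\begin{align}
\begin{aligned}
\tau_k&\triangleq\Pr(X\setminus U_k=X'\setminus U_k\ne\emptyset),\\
G_k&\triangleq\E[(1-M_k)^2]=\Pr(X\cup X'\subseteq U_k).
\end{aligned}
\end{align}

\begin{theorem}\label{thm:formula}
For every law $P$ and $n\geqslant 2$,
\begin{multline}\label{eq:formula}
MSE=\frac{\E[\Mh(1-\Mh)]}{n-1}+\tau_{n-2}\\+(G_n-2G_{n-1}+G_{n-2}).
\end{multline}
\end{theorem}

For single symbols, $\binom n2\tau_{n-2}$ is the expected number of symbols seen twice. The first two terms then correspond to the main terms of the formula in~\cite{rts,skorski}.

\subsection{Minimax Risk for Any Alphabet Size}

Let $m\in\{1,2,\ldots,\infty\}$ and $\ell\in[1,\infty]$. Let $\mathcal P(m,\ell)$ be the class of laws with $\#S=m$ and $\E[\#X]\leqslant\ell$. Let $\mathcal P_{\mathrm{ind}}(m,\ell)$ be the subclass in which the events $\{s\in X\}$ are independent. Put
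\begin{align}
\Lambda\triangleq\min\{\ell,m/n\},\qquad L\triangleq\log(1+\Lambda).
\end{align}

\begin{theorem}\label{thm:alphabet}
For all $n\geqslant2$, $m$ and $\ell$, and for either class, both $\RS$ and $\RGT$ are
\begin{align}\label{eq:rate}
\Theta\left(\min\left\{1,\frac Ln\right\}\right).
\end{align}
If $L\to\infty$ and $L/n\to0$, then
\begin{align}
\RS(\mathcal P_{\mathrm{ind}}(m,\ell))&\sim\RGT(\mathcal P_{\mathrm{ind}}(m,\ell))\sim\frac{L}{2\e n},\label{eq:sharp_ind}\\
\RGT(\mathcal P(m,\ell))&\leqslant(1+o(1))\frac{L}{\e n}.\label{eq:sharp_dep}
\end{align}
\end{theorem}

With no restriction on the sets, uniformly consistent estimation is therefore possible exactly when $\log m=o(n)$. On an infinite alphabet, sets of mean size $\ell$ cost only a factor $\log(1+\ell)$. The estimator needs to know neither $m$ nor $\ell$.

\subsection{Sharp Minimax Risk for Bounded Rank}

Call $X_i$ a \emph{discovery} if $X_i\not\subseteq U_{i-1}$. We say that $P$ has \emph{rank} at most $r$ if the sequence $X_1,X_2,\ldots$ almost surely contains at most $r$ discoveries. For single symbols the rank is the support size, so this is a second way to extend the constraint of~\cite{skorski}. For vectors it is at most the dimension. Let $\mathcal Q(r)$ be the class of such laws on an infinite alphabet, and put
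\begin{align}
b_i(v)\triangleq\binom ni v^i(1-v)^{n-i},\qquad\beta_i\triangleq b_i(i/n).
\end{align}

\begin{theorem}\label{thm:rank}
For $1\leqslant r<n$ and $P\in\mathcal Q(r)$,
\begin{align}\label{eq:rank_finite}
MSE\leqslant\frac{r(r+1)}{n(n-1)}\left(\beta_{r+1}+\frac1{r+1}+\frac2{n-r}\right).
\end{align}
If $r\to\infty$ and $n-r\to\infty$, then
\begin{align}\label{eq:rank_sharp}
\RS(\mathcal Q(r))\sim\RGT(\mathcal Q(r))\sim\frac{r^{3/2}}{n^2\sqrt{2\pi(1-r/n)}}.
\end{align}
The same holds for the subclass of laws of vectors in $\mathbb F_q^r$, for every fixed prime power $q$.
\end{theorem}

The laws behind the lower bound put weight $r/n$ on the uniform distribution over a random subspace of dimension close to $r$, and the remaining weight on zero. The constant is the same for every finite field. The error vanishes even when $r=0.99n$, where a bound of order $r/n$ gives no information.

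Imposing both constraints reveals a phase transition at $\log(m/r)\approx\sqrt r$.

\begin{corollary}\label{cor:joint}
Let $1\leqslant r\leqslant\min\{m,n/2\}$. For laws of rank at most $r$ on $m$ symbols, both $\RS$ and $\RGT$ are
\begin{align}
\Theta\left(\frac r{n^2}\min\left\{\log\left(1+\frac mr\right),\sqrt r\right\}\right).
\end{align}
\end{corollary}

\subsection{Upper Confidence Bound}

When deciding to stop sampling, the costly mistake is to underestimate the missing mass. For single symbols this is controlled by~\cite{ms}. For sets we have the following.

\begin{theorem}\label{thm:tail}
For every law on $m<\infty$ symbols, $n\geqslant2$ and $0<\eta<1$, with probability at least $1-2\eta$,
\begin{align}
M_n\leqslant\Mh+2\left(1+\sqrt{\log(1/\eta)}\right)\sqrt{\frac{\log(\e m/\eta)}n}.
\end{align}
\end{theorem}

\section{Preliminaries}

The first lemma says that the time needed to see all of a set of rare symbols is spread out, whatever their dependence.

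\begin{lemma}[Covering Time]\label{lem:cover}
Let $F\subseteq S$ satisfy $p_s\leqslant a<1$ for all $s\in F$, and let $g_k=\Pr(F\subseteq U_k)$. Then for $j\geqslant1$,
\begin{align}
g_j-g_{j-1}\leqslant\frac{a+1/j}{\e(1-a)}.
\end{align}
\end{lemma}
\begin{proof}
We may assume $g_j>0$. Put $h_k=1-g_{k-1}/g_k$ for $k\geqslant j$. Fix $k>j$, and let $Q$ count the indices $i\leqslant k$ such that $X_1,\ldots,X_k$ with $X_i$ removed still cover $F$. Then $\E Q=kg_{k-1}$. A nonempty subset of $F$ lies in $X_k$ with probability at most $a$, so
\begin{align*}
\frac{\E[Q(Q-1)]}{k(k-1)}&=\Pr(F\setminus U_{k-2}\subseteq X_{k-1}\cap X_k)\\
&\leqslant g_{k-2}+a(g_{k-1}-g_{k-2}).
\end{align*}
Hence $\E Q^2\leqslant kg_{k-1}[k-(1-a)(k-1)h_{k-1}]$. Since $Q=0$ unless $F\subseteq U_k$, Cauchy-Schwarz gives $(\E Q)^2\leqslant g_k\E Q^2$. Together these yield
\[
kh_k\geqslant(1-a)(k-1)h_{k-1}.
\]
Thus $h_k\geqslant\rho h_{k-1}$ with $\rho=(1-a)\frac j{j+1}$, and
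\[
\log\frac1{g_j}\geqslant\sum_{k>j}\log\frac{g_k}{g_{k-1}}\geqslant\sum_{k>j}h_k\geqslant\frac{\rho}{1-\rho}h_j.
\]
Multiply by $g_j$, and use $g\log\frac1g\leqslant\frac1\e$ and $\frac{1-\rho}\rho=\frac{a+1/j}{1-a}$.
\end{proof}

The next lemma compares decreasing discovery rates with a constant rate that suddenly drops to zero. Let $f_{j,k}(v)=\binom{k-1}{j-1}v^j(1-v)^{k-j}$ be the probability that the $j$-th success in Bernoulli($v$) trials occurs at time $k$.

\begin{lemma}[Sums of Geometric Variables]\label{lem:geom}
Let $D\leqslant r$ and $1\geqslant w_1\geqslant\dots\geqslant w_D>w_{D+1}=0$. Let $T_j$ be a sum of independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $w_1,\ldots,w_j$. Suppose that a finitely supported function $\phi$ and a number $\Phi\geqslant0$ satisfy
\begin{align}\label{eq:geom_cond}
\frac vj\sum_k\phi(k)f_{j,k}(v)\leqslant\Phi\quad\text{for } j\leqslant r,\ 0<v\leqslant1.
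\end{align}
Then $\sum_{j\leqslant D}(w_j-w_{j+1})\max\{\E\phi(T_j),0\}\leqslant r\Phi$.
\end{lemma}
\begin{proof}
Let $E_i$ be independent standard exponentials. A geometric variable with parameter $w_i$ has the law of one plus a Poisson variable with mean $(1/w_i-1)E_i$. So $T_j-j$ is Poisson with mean $(1/V-1)\Gamma$, where
\[
\Gamma=\sum_{i\leqslant j}E_i,\qquad\frac1V=\sum_{i\leqslant j}\frac{E_i}{\Gamma}\cdot\frac1{w_i}.
\]
The vector $(E_i/\Gamma)$ is uniform on the simplex and independent of $\Gamma$. Given $V=v\in(0,1]$, the law of $T_j$ is therefore the one obtained when all $w_i$ equal $v$. By \eqref{eq:geom_cond},
\[
\E\phi(T_j)\leqslant\Phi\,\E[j/V]=\Phi\sum_{i\leqslant j}1/w_i .
\]
Finally, $\sum_j(w_j-w_{j+1})\sum_{i\leqslant j}1/w_i=D\leqslant r$.
\end{proof}

\begin{lemma}[Binomial Probabilities]\label{lem:binom}
For $1\leqslant i\leqslant n$ and $v\in[0,1]$ we have $b_i(v)\leqslant\beta_i$ and $(i-nv)b_i(v)\leqslant1$. The sequence $i\beta_i$ is increasing.
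\end{lemma}
\begin{proof}
The first claim follows by differentiation. For the second, let $i>nv$. The probabilities $b_k(v)$ do not increase for $k\geqslant nv$, so at least $i-nv$ of them are no smaller than $b_i(v)$. For the third, the ratio of consecutive terms is $(1+\frac1i)^{i+1}(1-\frac1{n-i})^{n-i-1}>\e\cdot\e^{-1}$, with $0^0=1$.
\end{proof}

Our lower bounds use the fact that $\RS(\mathcal P)$ is at least the expected posterior variance of $M_n$, for any prior on $\mathcal P$. This remains true if the estimator is given extra information.

\begin{lemma}[Hidden Symbols]\label{lem:bayes}
Take $m'$ symbols and draw each $p_s$ independently and uniformly from $\{0,a\}$, where $0<a<1$. Given $(p_s)$, let the events $\{s\in X\}$ be independent. Then, with $z=(1-a)^k$,
\begin{align}\label{eq:bayes}
\E\,\mathbf{Var}(M_k\mid X_1,\ldots,X_k)\geqslant\frac{m'za^2}{2(1+z)}(1-za)^{m'}.
\end{align}
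\end{lemma}
\begin{proof}
The number $N$ of unseen symbols is binomial with parameters $m'$ and $\frac{1+z}2$. Given the sample, the unseen symbols have $p_s=a$ independently with probability $\theta=\frac z{1+z}$. Also $1-M_k=\prod_{s\notin U_k}(1-p_s)$. With $u=(1-\theta a)^2$, the posterior variance is
\[
(u+\theta(1-\theta)a^2)^N-u^N\geqslant\theta(1-\theta)a^2Nu^{N-1}.
\]
Now use $\E[Nu^{N-1}]=m'\frac{1+z}2\big(1-\frac{1+z}2(1-u)\big)^{m'-1}$ and $\frac{1+z}2(1-u)\leqslant za$.
\end{proof}

We also quote two classical formulas, from~\cite{vlw} and~\cite{andrews}.

\begin{lemma}[Random Matrices and Euler's Identity]\label{lem:euler}
Let $t=1/q$ and $(t)_k=\prod_{i=1}^k(1-t^i)$. A uniform $(d+x)\times(d+y)$ matrix over $\mathbb F_q$ has rank $d$ with probability
\begin{align}
\gamma_d(x,y)=t^{xy}\frac{(t)_{d+x}(t)_{d+y}}{(t)_d(t)_x(t)_y}.
\end{align}
For integers $i\geqslant1$ we have $\sum_{x\geqslant0}t^{ix}/(t)_x=(t)_{i-1}/(t)_\infty$.
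\end{lemma}

\section{Proofs}

\subsection{Proof of \Cref{thm:formula}}

By exchangeability,
\begin{align}
\E[\Mh^2]=\frac{\E[\Mh(1-\Mh)]}{n-1}+\E[I_{n-1}I_n].
\end{align}
We have $I_{n-1}I_n=1$ exactly when neither of $X_{n-1}\setminus U_{n-2}$ and $X_n\setminus U_{n-2}$ contains the other. Both sets are nonempty with probability $\E[M_{n-2}^2]$. Within that event, each of the two inclusions has probability $\delta_{n-2}$, and equality has probability $\tau_{n-2}$. Hence
\begin{align}
\E[I_{n-1}I_n]=\E[M_{n-2}^2]-2\delta_{n-2}+\tau_{n-2}.
\end{align}
Next, $\E[\Mh M_n]=\E[I_nM_n]$. This is the probability that $X_n\setminus U_{n-1}$ and $X\setminus U_{n-1}$ are nonempty and the first does not contain the second. So
\begin{align}
\E[\Mh M_n]=\E[M_{n-1}^2]-\delta_{n-1}.
\end{align}
Expand $(\Mh-M_n)^2$ and substitute. Apart from the first two terms of \eqref{eq:formula}, we obtain
\[
\E[M_{n-2}^2-2M_{n-1}^2+M_n^2]-2(\delta_{n-2}-\delta_{n-1}),
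\]
which is the second difference of $G_k=1-2\E M_k+\E M_k^2$. This proves the theorem.

Note that $\E\Mh=\E M_{n-1}$, $\tau_k\leqslant\delta_k$ and $0\leqslant G_{k+1}-G_k\leqslant2\delta_k$. So \eqref{eq:formula} implies the cruder bound
\begin{align}\label{eq:crude}
MSE\leqslant\frac{\E M_{n-1}}{n-1}+\delta_{n-2}+2\delta_{n-1}.
\end{align}

\subsection{Proof of \Cref{thm:alphabet}}

Since $MSE\leqslant1$, in the upper bounds we may assume $n\geqslant3$ and $L<\infty$.

\subsubsection{Heavy Symbols}
Let $c\geqslant2$ and $a=\frac c{n-2}$. Call $s$ \emph{heavy} if $p_s>a$ and \emph{light} otherwise. Put
\[
\varepsilon\triangleq\sum_{s\text{ heavy}}p_s^2(1-p_s)^{n-2}.
\]
Both $p\,\e^{-(n-2)p}$ and $p^2\e^{-(n-2)p}$ decrease for $p\geqslant a$, and $ma\leqslant3c\,m/n$. Therefore
\begin{align}\label{eq:eps}
\varepsilon\leqslant\min\{\ell a,ma^2\}\,\e^{-c}\leqslant3ac\,\e^{L-c}.
\end{align}

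\subsubsection{The Second Difference}
Let $F=(X\cup X')\setminus U_{n-2}$. Then $G_n-2G_{n-1}+G_{n-2}$ is the expectation of
\begin{multline*}
\I(F\subseteq X_{n-1}\cup X_n)-\I(F\subseteq X_{n-1})\\-\I(F\subseteq X_n)+\I(F=\emptyset).
\end{multline*}
This is at most the indicator of the event $\mathcal A$ that $X_{n-1}$ and $X_n$ cover $F$ together but neither does so alone.

By a union bound, the part of $\mathcal A$ on which $F$ contains a heavy symbol has probability at most $4\varepsilon$. Otherwise condition on $F$, and fix an enumeration of $S$. On $\mathcal A$, one of the two observations contains the first symbol of $F$. It leaves a nonempty part of $F$ uncovered, and the other observation contains the first symbol of that part. This has probability at most $2a^2$.

Let $\tau^\circ$ be the probability that $X\setminus U_{n-2}$ and $X'\setminus U_{n-2}$ are equal, nonempty and contain only light symbols. Another union bound gives $\tau_{n-2}\leqslant\tau^\circ+\varepsilon$. By \Cref{thm:formula},
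\begin{align}\label{eq:master}
MSE\leqslant\frac1{4(n-1)}+\tau^\circ+2a^2+5\varepsilon.
\end{align}

\subsubsection{The Main Term}
Assume $a<1$. On the event defining $\tau^\circ$, the light part of $X$ is covered by $U_{n-2}\cup X'$ but not by $U_{n-2}$. Conditioning on $X$ and applying \Cref{lem:cover} with $j=n-1$, we get
\begin{align}\label{eq:tau_dep}
\tau^\circ\leqslant\frac{a+1/(n-1)}{\e(1-a)}.
\end{align}

For independent symbols we gain a factor of two. Put $z_s=(1-p_s)^{n-2}$ and $\nu=\sum_s z_sp_s<\infty$, where sums and products run over light symbols. The sets $X,X'$ must share one unseen light symbol and agree on all the others, so
\begin{align}\label{eq:tau_ind}
\begin{aligned}
\tau^\circ&\leqslant\sum_s z_sp_s^2\prod_{s'\ne s}\big(1-2z_{s'}p_{s'}(1-p_{s'})\big)\\
&\leqslant a\nu\,\e^{-2(1-a)(\nu-a)}\leqslant\frac{a\,\e^{2a}}{2\e(1-a)}.
\end{aligned}
\end{align}

\subsubsection{Upper Bounds}
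If $m\leqslant n$, then $L=\Theta(m/n)$. We have $\E M_{n-1}\leqslant\sum_sp_s(1-p_s)^{n-1}\leqslant m/n$, and $\delta_k\leqslant\sum_sp_s^2(1-p_s)^k=O(m/n^2)$ for $k\geqslant n-2$. So \eqref{eq:crude} gives $MSE=O(L/n)$.

If $m>n$, then $L\geqslant\log2$. Take $c=2L+2$, so that $\varepsilon=O(a)$ by \eqref{eq:eps}. When $a\leqslant\frac12$, the bounds \eqref{eq:master} and \eqref{eq:tau_dep} give $MSE=O(L/n)$. When $a>\frac12$ we have $L=\Omega(n)$, and $MSE\leqslant1$ suffices.

If $L\to\infty$ and $L/n\to0$, take $c=L+\sqrt L$. Then $a\sim L/n$, while $\varepsilon$, $a^2$ and $1/n$ are all $o(a)$. Inserting \eqref{eq:tau_ind} or \eqref{eq:tau_dep} into \eqref{eq:master} gives the upper bounds in \eqref{eq:sharp_ind} and \eqref{eq:sharp_dep}.

\subsubsection{Lower Bounds}
We apply \Cref{lem:bayes} with $k=n$. Its prior is supported on $\mathcal P_{\mathrm{ind}}(m,\ell)$ whenever $m'\leqslant m$ and $m'a\leqslant\ell$.

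If $\Lambda<4$, take $a=1/n$ and $m'=\min\{m,n\}$. Then $\frac14\leqslant z\leqslant\frac12$, and the right side of \eqref{eq:bayes} is $\Omega(m'/n^2)=\Omega(L/n)$.

If $4\leqslant\Lambda<\infty$, take $a=1-\Lambda^{-1/n}$ and $m'=\lfloor\Lambda/a\rfloor$, so that $z=1/\Lambda$. Since $(1-1/n)^n\geqslant\frac14\geqslant z$, we have $a\geqslant1/n$. Hence $m'\leqslant n\Lambda\leqslant m$ and $m'a\leqslant\Lambda\leqslant\ell$. Moreover $m'za\geqslant1-z$, and
\[
(1-za)^{m'}\geqslant(1-za)^{1/(za)}\geqslant(1-z)/\e.
\]
Therefore
\begin{align}
\RS(\mathcal P_{\mathrm{ind}}(m,\ell))\geqslant\frac{1-\Lambda^{-1/n}}{2\e}\left(1-\frac1\Lambda\right)^3.
\end{align}
This is $\Omega(\min\{1,L/n\})$. It is asymptotic to $\frac L{2\e n}$ when $L\to\infty$ and $L/n\to0$. The case $\Lambda=\infty$ follows by restricting to large finite alphabets. Since $\RS\leqslant\RGT$, the theorem is proved.

\subsection{Proof of \Cref{thm:rank}}

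\subsubsection{The Discovery Process}
The sequence $(U_k)$ is a Markov chain, which leaves its current state with probability equal to the current missing mass. Condition on the list of distinct states that it visits. This fixes the number $D\leqslant r$ of discoveries, and the successive missing masses $w_1\geqslant\dots\geqslant w_D>w_{D+1}=0$. The holding times are then independent and geometric, so the time $T_j$ of the $j$-th discovery is as in \Cref{lem:geom}. We have
\begin{align}\label{eq:jumps}
\begin{aligned}
\delta_{n-2}&=\E\sum_j(w_j-w_{j+1})\,\I(T_j=n-1),\\
G_k-G_{k-1}&=\E\sum_j\lambda_j\,\I(T_j=k),
\end{aligned}
\end{align}
where $\lambda_j=(1-w_{j+1})^2-(1-w_j)^2$ lies between $0$ and $2(w_j-w_{j+1})$.

\subsubsection{Upper Bound}
For $j\leqslant r<n$, \Cref{lem:binom} gives
\[
\frac vjf_{j,n-1}(v)=\frac{(j+1)\,b_{j+1}(v)}{n(n-1)}\leqslant\frac{(r+1)\beta_{r+1}}{n(n-1)}.
\]
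By \eqref{eq:jumps} and \Cref{lem:geom} with $\phi(k)=\I(k=n-1)$,
\begin{align}\label{eq:rank1}
\tau_{n-2}\leqslant\delta_{n-2}\leqslant\frac{r(r+1)}{n(n-1)}\beta_{r+1}.
\end{align}
Next, $f_{j,n}(v)-f_{j,n-1}(v)=f_{j,n-1}(v)\frac{j-1-(n-1)v}{n-j}$, and the numerator is at most $j+1-nv$. Using \Cref{lem:binom} again,
\[
\frac vj\big(f_{j,n}(v)-f_{j,n-1}(v)\big)\leqslant\frac{r+1}{n(n-1)(n-r)}.
\]
Now \Cref{lem:geom} with $\phi(k)=\I(k=n)-\I(k=n-1)$ gives
\begin{align}\label{eq:rank2}
G_n-2G_{n-1}+G_{n-2}\leqslant\frac{2r(r+1)}{n(n-1)(n-r)}.
\end{align}
Finally, $\E M_k$ is nonincreasing, and $\sum_{k\geqslant0}\E M_k$ is the expected number of discoveries. So
\begin{align}\label{eq:rank3}
\E M_k\leqslant\frac r{k+1}.
\end{align}
Inserting \eqref{eq:rank1}--\eqref{eq:rank3} into \eqref{eq:formula} proves \eqref{eq:rank_finite}.

Put $w=r/n$ and $\sigma^2=r(n-r)/n$, and let $r,n-r\to\infty$. Then $\sigma\to\infty$, both $\frac1r$ and $\frac1{n-r}$ are at most $\sigma^{-2}$, and $\beta_{r+1}\sim1/(\sqrt{2\pi}\sigma)$ by Stirling's formula. The right side of \eqref{eq:rank_finite} is thus asymptotic to $w^2/(\sqrt{2\pi}\sigma)$, which is the value in \eqref{eq:rank_sharp}.

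\subsubsection{The Uniform-Dirac Prior}
Let $h=\lfloor\sqrt\sigma\rfloor$. Draw a dimension uniformly from $\{r-h+1,\ldots,r\}$, and then a uniform subspace $H\subseteq\mathbb F_q^r$ of that dimension. Each observation is uniform on $H$ with probability $w$, and is zero otherwise. We tell the estimator which observations came from the uniform component. Their number $K$ is binomial with mean $r$ and variance $\sigma^2$.

Let $d$ be the dimension of the span of the sample, and put $x=\dim H-d$ and $y=K-d$. With $t=1/q$,
\[
M_n=w(1-t^x).
\]
Given $K$ and $\dim H$, a particular $K$-tuple of vectors has probability $q^{-K\dim H}$ times the probability that $H$ contains its span. By symmetry this depends on the tuple only through $K$ and $d$. So the posterior law of $x$ depends only on $(d,y)$. The Bayes risk is therefore
\begin{align}\label{eq:bayes_rank}
B=w^2\sum_{d,y}\min_{\zeta\in\mathbb R}\sum_x\Pr(d,x,y)\,(t^x-\zeta)^2.
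\end{align}
By \Cref{lem:euler}, $\Pr(d,x,y)=\frac1h\,b_{d+y}(w)\,\gamma_d(x,y)$ whenever $r-h<d+x\leqslant r$.

\subsubsection{Evaluating the Bayes Risk}
Fix an integer $J$. Dropping terms can only decrease \eqref{eq:bayes_rank}, so we keep only $x,y\leqslant J$ and the $h-J$ values $r-h<d\leqslant r-J$. Since $h=o(\sigma)$, the local limit theorem gives $b_{d+y}(w)\sim1/(\sqrt{2\pi}\sigma)$ uniformly over these terms. Also, uniformly,
\[
\gamma_d(x,y)\to\gamma(x,y)\triangleq\frac{t^{xy}(t)_\infty}{(t)_x(t)_y}.
\]
Put $\mu_i(y)=\sum_{x\leqslant J}\gamma(x,y)t^{ix}$. Minimizing over $\zeta$ and using $(h-J)/h\to1$, we obtain
\begin{align}\label{eq:liminf}
\liminf\frac{\sqrt{2\pi}\,\sigma B}{w^2}\geqslant\sum_{y\leqslant J}\left(\mu_2(y)-\frac{\mu_1(y)^2}{\mu_0(y)}\right).
\end{align}
Now let $J\to\infty$. Euler's identity gives
\[
\frac1{\mu_0(y)}\to1-t^y,\quad\mu_1(y)\to1,\quad\mu_2(y)\to1-t^{y+1}.
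\]
For $y=0$ the first limit holds because the series diverges. Each summand in \eqref{eq:liminf} is nonnegative and tends to $t^y(1-t)$. These limits sum to one, so by Fatou's lemma the left side of \eqref{eq:liminf} is at least one. This matches the upper bound. The prior uses only laws of vectors in $\mathbb F_q^r$, so the last claim of the theorem follows as well.

\subsection{Proof of \Cref{cor:joint}}

For $r\leqslant n/2$, \eqref{eq:rank_finite} and Stirling's formula give $MSE=O(r^{3/2}/n^2)$. For the logarithmic bound let $n\geqslant3$ and $m<\infty$, and split the symbols as before with $c=2+2\log(m/r)$. Then $\varepsilon\leqslant ma^2\e^{-c}=O(r/n^2)$. For $k\geqslant n-2$ we have $\delta_k\leqslant a\,\E M_k+\varepsilon$, according to whether $X\setminus U_k$ contains a heavy symbol. The upper bound now follows from \eqref{eq:crude} and \eqref{eq:rank3}.

If $r<16$ or $m<3r$, the claimed order is $r/n^2$, and the lower bound is \Cref{thm:alphabet} on $r$ symbols. Otherwise put
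\begin{gather*}
a=\frac{\min\{\log(m/r),\sqrt r\}}r,\qquad m'=\left\lfloor\frac1{a(1-a)^\kappa}\right\rfloor,\\
\text{where }\kappa=r\left(1-\left(1-\tfrac1{2n}\right)^n\right)\leqslant\frac r2.
\end{gather*}
Then $\frac1r\leqslant a\leqslant\frac14$, so $m'\leqslant r\e^{2a\kappa}\leqslant m$. Draw a law from the prior of \Cref{lem:bayes}, and then $r$ independent sets $Y_1,\ldots,Y_r$ from that law. Let $P$ select each $Y_i$ with probability $\frac1{2n}$, and the empty set otherwise. Its rank is at most $r$.

We reveal the indices selected in the sample. The number $K$ of distinct indices has mean $\kappa$. Its variance is at most $\kappa$, because occupancy indicators are negatively correlated. With probability at least $\frac12$ we thus have $|K-\kappa|\leqslant\sqrt r$, and then $r-K\geqslant r/4$.

Given the indices, the data form a sample of size $K$ in the model of \Cref{lem:bayes}. Let $M'_K$ be its missing mass in that model. Given also the data and $(p_s)$, the mean of $M_n$ is $\frac{r-K}{2n}M'_K$. So the posterior variance of $M_n$ is at least $(\frac{r-K}{2n})^2$ times that of $M'_K$. When $|K-\kappa|\leqslant\sqrt r$ we have $m'a(1-a)^K=\Theta(1)$, since $a\sqrt r\leqslant1$. The right side of \eqref{eq:bayes} is then $\Omega(a)$. Hence the Bayes risk is $\Omega(ar^2/n^2)$, as required.

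\subsection{Proof of \Cref{thm:tail}}

Put $a=\frac1n\log\frac m\eta$, $v=a+\frac1n$ and $t=2\sqrt{v\log(1/\eta)}$. We must show that $M_n-\Mh\leqslant2\sqrt v+t$ with probability at least $1-2\eta$, and we may assume $v<1$ and $t\leqslant1$.

With probability at least $1-\eta$, every symbol with $p_s>a$ is seen. On that event, deleting these symbols from all sets leaves $M_n$ unchanged and does not increase $\Mh$. So it suffices to prove the bound with failure probability $\eta$ when all $p_s\leqslant a$.

Let $\Mh_k$ be the estimator computed from $k$ observations, and let $\Delta_k=M_k-\Mh_k$. For $k\geqslant n$ we have $\Mh_k\leqslant\Mh_{k-1}+\frac1n$, so
\[
\Delta_k\geqslant\Delta_{k-1}-\xi_k,\qquad\xi_k\triangleq M_{k-1}-M_k+\tfrac1n\geqslant0.
\]
A nonempty set lies in $X_k$ with probability at most $a$, which gives $\E[\xi_k\mid X_1,\ldots,X_{k-1}]\leqslant v$.

For $0\leqslant\theta\leqslant\frac1{2v}$ define $\psi_k(\theta)=\E\,\e^{\theta\Delta_k}$ and $\chi_k(\theta)=\E[M_k\e^{\theta\Delta_k}]$, so that $0\leqslant\chi_k\leqslant\psi_k$. By Jensen's inequality,
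\begin{align}\label{eq:jensen}
\psi_k\geqslant\e^{-\theta v}\psi_{k-1}\geqslant\psi_{k-1}/2.
\end{align}
By exchangeability and $\e^{-x}\geqslant1-x$,
\begin{align*}
\E[\Mh_k\e^{\theta\Delta_k}]&=\E[\I(X_k\not\subseteq U_{k-1})\,\e^{\theta\Delta_k}]\\
&\geqslant\chi_{k-1}-\theta v\,\psi_{k-1}.
\end{align*}
Therefore $\psi_k'\leqslant\chi_k-\chi_{k-1}+2\theta v\psi_k$.

We average over the sample size so that the differences nearly cancel. Let $\omega_j=\sqrt v(1-\sqrt v)^j$ and $\Psi=\sum_{j\geqslant0}\omega_j\psi_{n+j}$. Termwise differentiation is valid because $|\Delta_k|\leqslant1$. Summation by parts, with $\omega_j-\omega_{j+1}=\sqrt v\,\omega_j$, gives $\Psi'\leqslant(\sqrt v+2\theta v)\Psi$. As $\Psi(0)=1$, we get $\Psi\leqslant\e^{\theta\sqrt v+\theta^2v}$.

On the other hand, \eqref{eq:jensen}, Jensen's inequality and $\sum_jj\omega_j\leqslant1/\sqrt v$ give $\Psi\geqslant\e^{-\theta\sqrt v}\psi_n$. Thus $\psi_n\leqslant\e^{2\theta\sqrt v+\theta^2v}$. Markov's inequality at $\theta=\frac t{2v}$ yields
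\[
\Pr(\Delta_n>2\sqrt v+t)\leqslant\e^{-t^2/(4v)}=\eta.
\]

\section{Conclusion}

When observations are arbitrary random sets, Good-Turing attains the minimax rate at every sample and alphabet size. Under a rank constraint it also attains the minimax constant. In the logarithmic regime the constant is $\frac1{2\e}$ for independent symbols. For dependent symbols we have only placed it between $\frac1{2\e}$ and $\frac1\e$, and whether dependence raises it at all remains open.

\end{document}
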